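\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{The least drift compatible with a covariance spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical dynamic equation of M\"uller and Yao splits the derivative of a smooth Gaussian process into a part explained by the current level and a drift process. We ask how small the drift can be when only the fractions of variance $p_1\ge p_2\ge\cdots$ of the functional principal components are given. Measuring drift by its integrated standard deviation relative to that of the process, we determine the infimum $\ell(p)$ over all choices of eigenfunctions. For every finite spectrum it is read off from the unique solution of a polynomial alternation problem. With three components, $\ell(p)=2\arccos\sqrt{p_1}+2\arcsin\sqrt{p_3}$. Infinite spectra are obtained as limits, with an explicit error bound, and $\ell(p)$ always lies between $2\{\sum(k-1)^2p_k\}^{1/2}$ and $\pi\{\sum_{k\ge2}k^2p_k\}^{1/2}$, where neither constant can be improved. Two consequences are the exact upper limit for the coefficient of determination that the dynamic equation can sustain over a time domain, and the least expected number of sign changes of a Gaussian combination of arbitrary orthonormal functions. For $K$ equally weighted functions this number is $(K-1)/2$. We evaluate the bounds for the published spectrum of online auction prices.
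\end{abstract}

\section{Introduction}

A sample of smooth random trajectories can be summarized globally, by its functional principal components, or locally, by a relation between levels and derivatives. Building on Liu and M\"uller (2009), M\"uller and Yao (2010) developed the second approach. They represent a differentiable Gaussian process by a first order linear equation with a varying coefficient $\beta$ and a drift process $Z$, and they assess the deterministic part of the equation by a coefficient of determination $R^2(t)$. Later work covers nonlinear equations [Verzelen, Tao and M\"uller (2012)] and diffusion models for functional snippets [Zhou and M\"uller (2023)].

M\"uller and Yao show by example that $R^2$ is sensitive to the eigenvalues as well as to the eigenfunctions of the covariance. These two ingredients differ greatly in how well they can be learned. For sparse data, eigenvalues can be estimated at the parametric rate, whereas eigenfunctions, let alone their derivatives, cannot [Hall, M\"uller and Wang (2006)]. It is therefore natural to ask what the eigenvalues imply on their own. A process with one component has no drift. How much drift is forced by a given scree plot?

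We answer this question exactly. It amounts to finding the shortest curve on a sphere that supports a measure with prescribed second moments. For $K$ nonzero eigenvalues the solution is a symmetric geodesic polygon with exactly $K$ vertices, whose length is determined by an alternating polynomial of degree $K-1$. The problem is not convex. We show that every minimizer satisfies a certain algebraic system, and that this system has only one solution.

We know of no earlier treatment of this problem, but three lines of work are close. First, spherical length is $\pi$ times an expected number of zeros [Rice (1945), Edelman and Kostlan (1995)]. This number has been evaluated for particular orthonormal systems; it is asymptotic to $K/\sqrt3$ for a large class of orthogonal polynomials [Lubinsky, Pritsker and Xie (2016)]. We obtain its minimum over all systems, for all weights and every $K$. Second, spherical design curves are closed curves whose arclength measure has the moments of the uniform distribution [Ehler and Gr\"ochenig (2023)]. King and Mixon (2026) bound their length by comparing Dirichlet energies, and their bound is attained in degree one, and in degree two on spheres of odd dimension. In our problem the curve is open, the measure is free and the spectrum is arbitrary. Third, the least possible value of a single eigenfrequency of a string of given mass is known [Krein (1955), Naderi and Nicolussi (2025)]. Combined with an energy comparison, this gives the lower bound in Theorem 3(c) below, but not the exact value.

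Our proof also borrows from the theory of billiards in quadrics, namely a version of its classical conserved quantity [Veselov (1990), Moser and Veselov (1991)] and the link between closed trajectories and polynomial Pell equations [Dragovi\'c and Radnovi\'c (2019)].

Section 2 contains the solution for finite spectra and its consequences for $R^2$ and for sign changes. Infinite spectra are the subject of Section 3. The auction example is revisited in Section 4, followed by a discussion in Section 5. Preliminary formulas are collected in Appendix A.1, computation is addressed in Appendix A.2, auxiliary results are stated in Appendix A.3 and proofs are given in Appendix A.4.

\section{Least drift}

\subsection{Functional principal components and total drift}

Throughout, a \emph{process} is a Gaussian process $X$ on $\T=[0,1]$ that is continuously differentiable in mean square, with mean $\mu(t)$ and variance $\sigma^2(t)>0$. Other compact domains reduce to this one by a linear change of time. The equation of M\"uller and Yao (2010) is
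\begin{equation}\label{de}
X'(t)-\mu'(t)=\beta(t)\{X(t)-\mu(t)\}+Z(t),\qquad \beta=\sigma'/\sigma,
\end{equation}
where $Z(t)$ is centered and independent of $X(t)$. Define the relative size of the drift, and the \emph{total drift}, by
\[
\omega(t)=\biggl[\frac{\var\{Z(t)\}}{\var\{X(t)\}}\biggr]^{1/2},\qquad L(X)=\int_\T\omega(t)\,dt .
\]
The total drift does not depend on the units of time or of measurement. The standardized process $U=(X-\mu)/\sigma$ satisfies $U'=Z/\sigma$, so $L(X)$ is the length of the curve $t\mapsto U(t)$ on the unit sphere of the Hilbert space of centered random variables. By Rice's formula, $L(X)/\pi$ is the expected number of times that a trajectory crosses the mean function. Wherever $\var\{X'(t)\}>0$,
\begin{equation}\label{R2}
R^2(t)=1-\frac{\var\{Z(t)\}}{\var\{X'(t)\}}=\frac{\beta(t)^2}{\beta(t)^2+\omega(t)^2}.
\end{equation}

A \emph{spectrum} is a sequence $p_1\ge p_2\ge\cdots\ge0$ with sum one, and its \emph{rank} is the number of positive terms. If the covariance operator of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the spectrum of $X$ is $p_k=\lambda_k/\sum_i\lambda_i$. Ties are allowed. Our target is
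\[
\ell(p)=\inf\{L(X): X\text{ has spectrum }p\},
\]
with $\inf\emptyset=\infty$. Clearly $\ell(p)=0$ for rank one.

\subsection{Exact solution for finite spectra}

Given $p_1,\dots,p_K$, we look for nodes $a_1<\cdots<a_K$, a real polynomial $P$ and a number $h>0$ such that
\begin{equation}\label{sys}
\begin{gathered}
\sum_{k=1}^Kp_ka_k=0,\qquad \sum_{k=1}^Kp_ka_k^2=1,\qquad
P'(z)=\sum_{k=1}^Kp_ka_k\prod_{i\ne k}(z-a_i),\\
P(a_k)=(-1)^{K-k}h,\qquad k=1,\dots,K.
\end{gathered}
\end{equation}

\begin{theorem}
Let $p$ have finite rank $K\ge2$. Then \eqref{sys} has exactly one solution. If $j$ is the number of its negative nodes, then $|P(0)|\le h$ and
\begin{equation}\label{main}
\ell(p)=(j-1)\pi+\arccos\frac{P(0)}{P(a_j)} .
\end{equation}
Every process with spectrum $p$ satisfies $L(X)>\ell(p)$. In particular,
\begin{align}
\ell(p)&=2\arccos\sqrt{p_1}+2\arcsin\sqrt{p_3} &&\text{if }K\le3,\label{three}\\
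\ell(p)&=(K-1)\pi/2 &&\text{if }p_1=\cdots=p_K.\label{flat}
\end{align}
\end{theorem}

The proof also shows how the infimum is approached. The domain is divided into $K$ periods during which $Z=0$, so that all subjects keep their standardized values. These periods are separated by $K-1$ short bursts of drift, each of which moves $U$ along a great circle. Both the shares of variance of the periods and the sizes of the bursts are, in the limit, symmetric under reversal of their order. Spreading the drift more evenly over time never attains the infimum.

\subsection{Interpretations: explained variance and sign changes}

By \eqref{R2}, a large $R^2$ requires $|\beta|$ to be large relative to $\omega$. The integral $\int|\beta|$ is the total variation of $\log\sigma$, so it depends only on the variance function. Together with the spectrum, it sets the following limit.

\begin{theorem}
Let $p$ be a spectrum with $\ell(p)<\infty$ and let $b>0$. Among processes with spectrum $p$, $\int_\T|\beta|\le b$ and $\var\{X'(t)\}>0$ on $\T$,
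\[
\sup_X\,\min_{t\in\T}R^2(t)=\frac{b^2}{b^2+\ell(p)^2}.
\]
The supremum is unchanged if one also requires $\beta<0$ on $\T$.
\end{theorem}

The case $\beta<0$ is called dynamic regression to the mean by M\"uller and Yao. In this regime, $R^2\ge\rho$ can hold throughout the domain, for a given $\rho\in(0,1)$, only if
\begin{equation}\label{ratio}
\frac{\var\{X(0)\}}{\var\{X(1)\}}\ge\exp\biggl\{2\ell(p)\sqrt{\frac{\rho}{1-\rho}}\biggr\},
\end{equation}
and the right-hand side cannot be increased.

The interpretation in terms of crossings needs neither differentiability nor positive variance. Let $N(f)$ be the number of sign changes of $f$, that is, the supremum of all $n\ge0$ for which there are $t_0<\cdots<t_n$ with $f(t_{i-1})f(t_i)<0$, $i=1,\dots,n$.

\begin{cor}
Let $p$ have finite rank $K$, let $\phi_1,\dots,\phi_K$ be continuous on $\T$ and orthonormal with respect to a finite measure, and let $\xi_1,\dots,\xi_K$ be independent standard normal. Then
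\[
E\,N\biggl(\sum_{k=1}^K\sqrt{p_k}\,\xi_k\phi_k\biggr)\ge\frac{\ell(p)}{\pi}.
\]
For each $p$, equality holds for a system that is orthonormal with respect to Lebesgue measure. For equal weights the bound is $(K-1)/2$.
\end{cor}

\section{Infinite spectra and asymptotic properties}

Write $q\prec p$ if $q_1+\cdots+q_k\le p_1+\cdots+p_k$ for all $k$, so that $q$ is the flatter spectrum. Let $F_K=p_1+\cdots+p_K$ and $p^{[K]}=(p_1,\dots,p_K,0,\dots)/F_K$.

\begin{theorem}
The following statements hold for spectra of finite or infinite rank.
\begin{enumerate}
\item[(a)] If $q\prec p$, then $\ell(q)\ge\ell(p)$.
\item[(b)] As $K\to\infty$, $\ell(p^{[K]})$ increases to $\ell(p)$, and
\[
0\le\ell(p)-\ell(p^{[K]})\le4\pi\biggl(\frac1{F_K}\sum_{k>K}k^2p_k\biggr)^{1/2}.
\]
\item[(c)] One has
\[
2\biggl\{\sum_{k\ge2}(k-1)^2p_k\biggr\}^{1/2}\le\ell(p)\le\pi\biggl\{\sum_{k\ge2}k^2p_k\biggr\}^{1/2},
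\]
and the constants $2$ and $\pi$ are both best possible.
\end{enumerate}
\end{theorem}

Theorem 1 and part (b) determine $\ell$ for all spectra. They also show that truncation is conservative: applying \eqref{main} to the leading $K$ eigenvalues gives a valid lower bound for $L(X)$, whatever the remaining eigenvalues are.

For a stationary process, the expected number of crossings is proportional to the root mean square frequency. By part (c), its least possible value for a general process is comparable to the root mean square of $k-1$, the index of the principal component counted from zero. Part (a) and \eqref{flat} give a simple rule: if the first component explains at most a fraction $1/K$ of the variance, then trajectories cross the mean at least $(K-1)/2$ times on average.

\section{Application to online auction data}

For log prices during the last days of 156 online auctions, M\"uller and Yao (2010) retain three components, with reported fractions of variance $p=(0.843,\,0.146,\,0.011)$. We take these values as given and do not account for their sampling error. By \eqref{three},
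\[
\ell(p)=2\arccos\sqrt{0.843}+2\arcsin\sqrt{0.011}\approx1.025 .
\]
The lower bound of Theorem 3(c) gives only $0.872$. Any Gaussian model with this spectrum thus has at least $0.326$ expected crossings of the mean curve per auction. The extremal configuration has three periods, which carry $40.2\%$, $19.6\%$ and $40.2\%$ of the variance, with correlation $0.872$ between adjacent periods.

The authors mention $0.8$ and $0.9$ as thresholds of $R^2$ above which the deterministic equation may replace \eqref{de}, and their estimate of $\beta$ is negative throughout. By \eqref{ratio}, meeting these thresholds on the whole domain would require the variance of log price to fall by factors of about $60$ and $470$, respectively. With a tenfold decrease, $R^2$ must drop below $0.56$ somewhere. Their estimates of $R^2$ are $0.28$ at 125 hours and $0.99$ at 161 hours. The eigenvalues do not locate the period of poor fit, but they show that one must exist unless the variance contracts very strongly.

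\section{Discussion}

The drift in \eqref{de} has a part that no choice of eigenfunctions can remove, and its size $\ell(p)$ is available from a principal component analysis without estimating derivatives. Gaussianity matters only for the statements about crossings. The results on $L$ and $R^2$ concern second moments, and hold in general if \eqref{de} is read as a least squares decomposition. They apply to any subinterval, with the spectrum of the restricted process.

Sharpness refers to the class of all differentiable processes. Nearly extremal processes of finite rank concentrate their drift in short bursts, and additional restrictions on the eigenfunctions may lead to larger bounds. For infinite rank we obtain the value $\ell(p)$ as a limit, but do not describe an extremal configuration.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Preliminary formulas}

We take $\mu=0$ and regard $X(t)$ as a vector in a real Hilbert space, with covariance as inner product. The covariance operator of $X$ has the same nonzero eigenvalues as $\int X(t)\otimes X(t)\,dt$.

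Two centered, jointly normal variables at angle $\theta$ have opposite signs with probability $\theta/\pi$. Summing over dyadic partitions and using monotone convergence gives $E\,N(X)=L(X)/\pi$ for the continuous version of a process.

We use three standard matrix facts; see Bhatia (1997) for (M1) and (M3), and de Boor and Golub (1978) for (M2).
\begin{enumerate}
\item[(M1)] The sum of the $j$ largest eigenvalues of a symmetric matrix $\Gamma$ is the maximum of $\sum_{k\le j}v_k^T\Gamma v_k$ over orthonormal $v_1,\dots,v_j$. In particular, it is convex in $\Gamma$. Also, $q\prec p$ implies $\sum q_k^2\le\sum p_k^2$.
\item[(M2)] A symmetric tridiagonal $m\times m$ matrix $J$ with $J_{i,i+1}<0$ has simple eigenvalues $a_1<\cdots<a_m$. With $Q(z)=\prod(z-a_k)$, its unit eigenvectors satisfy $v_k(1)v_k(m)=\prod_iJ_{i,i+1}/Q'(a_k)$. The numbers $a_k$ and $v_k(1)^2$ determine $J$.
\item[(M3)] Decreasingly ordered singular values satisfy $s_{k+1}(A+B)\le s_k(A)$ if $B$ has rank one, and $\sum s_k(ABC)^\alpha\le\sum\{s_k(A)s_k(B)s_k(C)\}^\alpha$ for $\alpha>0$.
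\end{enumerate}

\subsection{Computation and estimation}

For the weights $(1/2,0,\dots,0,1/2)$, the nodes in \eqref{sys} are the Chebyshev points $a_k=-\cos\{(k-1)\pi/(K-1)\}$. The proof of Lemma 1 shows that the Jacobian of the system is nonsingular along the whole segment from these weights to $p$. The solution can therefore be followed by continuation, without branching. The lemma also implies that $\ell$ is continuous on spectra of a fixed finite rank. Hence consistent estimates of $\lambda_1\ge\cdots\ge\lambda_K>0$ yield a consistent estimate of the lower bound $\ell(p^{[K]})$.

\subsection{Auxiliary results}

\begin{lem}
Let $K\ge2$ and let $\mathcal P$ be the set of probability vectors in $\mathbb R^K$, not necessarily ordered, with $p_1p_K>0$. For each $p\in\mathcal P$, system \eqref{sys} has exactly one solution, and it depends continuously on $p$.
\end{lem}

A \emph{chain} is a finite sequence of vectors $x_i$ with $\sum\|x_i\|^2=1$. Its spectrum consists of the eigenvalues of $\sum x_i\otimes x_i$, or equivalently of its Gram matrix, padded with zeros. Its \emph{length} is the sum of the angles, taken in $[0,\pi/2]$, between the lines spanned by consecutive nonzero vectors.

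Neither spectrum nor length changes if we delete zero vectors, change signs, or merge consecutive parallel vectors into one by adding their squared norms. Every chain thus \emph{reduces} to a chain of nonzero vectors in which consecutive vectors form angles in $(0,\pi/2]$. Denote the right-hand side of \eqref{main} by $\ell_*(p)$, with $\ell_*(p)=0$ for rank one.

\begin{lem}
Let $p$ have finite rank $K\ge2$. Then $|P(0)|\le h$, and the minimum length of chains with spectrum $q\prec p$ exists and equals $\ell_*(p)$. Every shortest chain reduces to one with exactly $K$ vectors and Gram matrix $\sum_kp_kv_kv_k^T$, where the $v_k$ are orthonormal and $v_k(K+1-i)=(-1)^{k-1}v_k(i)$.
\end{lem}

\begin{lem}
Let $p$ have finite rank $K\ge2$. Let $x$ be a continuous map from $\T$ to a Hilbert space and $\nu$ a finite measure such that $\int x\otimes x\,d\nu$ has trace one and spectrum $q\prec p$. For every $\varepsilon>0$ there are $t_1<\cdots<t_n$, with $x(t_i)\ne0$, such that the angles between consecutive vectors $x(t_i)$ sum to at least $\ell_*(p)-\varepsilon$.
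\end{lem}

\begin{lem}
If $\sum k^2p_k<\infty$ and $p_K>0$, then
$\ell(p)\le\ell_*(p^{[K]})+4\pi(F_K^{-1}\sum_{k>K}k^2p_k)^{1/2}$.
\end{lem}

\subsection{Technical proofs}

\begin{proof}[Proof of Lemma 1]
Put $Q(z)=\prod_k(z-a_k)$ and $f(z)=\sum_kp_ka_k/(z-a_k)$, so that $P'=Qf$. We regard \eqref{sys} as $K+2$ polynomial equations for $(a_1,\dots,a_K,P(0),h)$. The moment conditions give $f=z^{-2}+O(z^{-3})$ at infinity. Thus $P'$ is monic of degree $K-2$.

\emph{Step 1: common zeros of $P'$ and $(zQ)'$.} By alternation, $P$ has one simple zero in each $(a_k,a_{k+1})$ and no others. Each zero $c$ of $P'$ is therefore real and is the unique maximizer of $|P|$ between two consecutive zeros of $P$. This interval contains a node, so $|P(c)|>h$ unless $c$ is that node. Partial fractions give
\[
\Omega(z):=\frac{P(z)^2-h^2}{Q(z)^2}=\sum_k\frac{w_k}{z-a_k},\qquad w_k=\frac{2hp_ka_k}{|Q'(a_k)|},
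\]
whence $(z\Omega)'=-\sum_kw_ka_k/(z-a_k)^2\le0$ for real $z$. If $c$ is not a node, then $\Omega(c)>0$ and $(Q^2\Omega)'(c)=0$, so
\[
2c\,Q'(c)/Q(c)=-c\,\Omega'(c)/\Omega(c)\ge1 .
\]
Hence $(zQ)'(c)\ne0$. At a node, $(zQ)'(a_k)=a_kQ'(a_k)$ vanishes only if $a_k=0$, in which case the zero is simple and $P'(0)=0$. The greatest common divisor of $P'$ and $(zQ)'$ is thus $z$ if $0$ is a node, and $1$ otherwise.

\emph{Step 2: the Jacobian is nonsingular.} Let dots denote a solution of the linearized equations, with $p$ fixed, and put $\eta=\dot h/h$. Then
\[
\sum_kp_k\dot a_k=\sum_kp_ka_k\dot a_k=0,\qquad \dot P(a_k)+P'(a_k)\dot a_k=\eta P(a_k).
\]
Define $e=\sum_k\dot a_k/(z-a_k)$ and $g=\sum_kp_k\dot a_k/(z-a_k)$. We have $g=O(z^{-3})$ and $zg=\sum_kp_ka_k\dot a_k/(z-a_k)$, as well as $\dot Q=-Qe$ and $\dot f=g-(zg)'=-zg'$. The polynomials $\dot P-\eta P$ and $-zQg$ have degree less than $K$ and agree at the nodes, so they are equal. Differentiating this identity and inserting $\dot P'=-eP'-zQg'$ gives $(e+\eta)P'=(zQ)'g$, that is,
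\begin{equation}\label{lin}
\{Q(e+\eta)\}\,P'=(zQ)'\,\{Qg\}.
\end{equation}
Both expressions in braces are polynomials, and $\deg(Qg)\le K-3$.

If $0$ is not a node, Step 1 shows that $P'$ divides $Qg$, so $g=0$. If $a_i=0$, it shows that $Qg=\alpha P'/z$ for a constant $\alpha$. In that case
\[
g=\alpha\biggl(\sum_k\frac{p_k}{z-a_k}-\frac1z\biggr),\qquad e+\eta=\alpha\frac{(zQ)'}{zQ}.
\]
The residues at $0$ yield $p_i\dot a_i=\alpha(p_i-1)$ and $\dot a_i=2\alpha$. Thus $\alpha(p_i+1)=0$, and again $g=0$. Now \eqref{lin} gives $e+\eta=0$. Therefore all $\dot a_k$ and $\dot h$ vanish, and so does $\dot P$.

\emph{Step 3: compactness.} Consider solutions for a sequence of weights converging in $\mathcal P$. The nodes are bounded since $p_1a_1^2\le1$ and $p_Ka_K^2\le1$. It follows that $P'$, $h$ and $P$ are bounded as well. A subsequential limit satisfies the equations, with $a_1\le\cdots\le a_K$ and $h\ge0$.

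Suppose that $h=0$ in the limit. At a point where exactly $s\ge1$ nodes coincide, $P$ vanishes and $P'$ vanishes to order at least $s-1$. Then $P$ has $K$ zeros counted with multiplicity, although its degree is $K-1$. Hence $h>0$. By alternation the nodes are distinct, and the limit is a solution.

\emph{Step 4: counting.} By Steps 2 and 3 and the implicit function theorem, the number of solutions is finite and locally constant on the convex set $\mathcal P$, and the solutions vary continuously. For $p=(1/2,0,\dots,0,1/2)$, the system gives $a_1=-1$, $a_K=1$ and $P'=\prod_{1<k<K}(z-a_k)$. So $P$ is monotone between consecutive nodes and attains its maximum modulus on $[-1,1]$ at $K$ points, with alternating signs. By Chebyshev's alternation theorem, $P$ is the multiple of the Chebyshev polynomial of degree $K-1$ with leading coefficient $1/(K-1)$. This polynomial does give a solution. The number of solutions is therefore one.
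\end{proof}

\begin{proof}[Proof of Lemma 2]
A chain with spectrum $q\prec p$ has at least $K$ nonzero vectors. Fix $n\ge K$. The admissible chains of $n$ vectors, which we may place in $\mathbb R^n$, form a nonempty compact set. Length is lower semicontinuous on this set, because deleting the vectors that tend to zero cannot increase it. A minimizer thus exists. We show that every minimizer has the asserted form and length, whatever the value of $n$.

Reduce a minimizer to $x_i=r_iy_i$, $i=1,\dots,m$, with $r_i>0$, unit vectors $y_i$ and consecutive angles $\theta_i\in(0,\pi/2]$. Here $K\le m\le n$. Let $\Gamma$ be its Gram matrix and $L=\sum\theta_i$.

\emph{Step 1: the first order condition.} Let $\mathcal K$ be the set of nonnegative definite $m\times m$ matrices with trace one and spectrum $\prec p$. It is convex by (M1). The function
\[
\Theta(C)=\sum_{i<m}\arccos\frac{C_{i,i+1}}{(C_{ii}C_{i+1,i+1})^{1/2}}
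\]
is smooth near $\Gamma$. On $\mathcal K$ it is at least the length of the chain with Gram matrix $C$, with equality at $\Gamma$. Hence $\Gamma$ is a local minimizer of $\Theta$ on $\mathcal K$. At $\Gamma$ one has $2\,d\Theta=\tr(J\,dC)$, where $J$ is symmetric and tridiagonal with
\[
J_{ii}=\frac{\cot\theta_{i-1}+\cot\theta_i}{r_i^2},\qquad J_{i,i+1}=-\frac1{r_ir_{i+1}\sin\theta_i},
\]
and terms involving $\theta_0$ or $\theta_m$ are omitted. By convexity, $\Gamma$ minimizes $\tr(JC)$ over all of $\mathcal K$.

Let $a_k,v_k,Q$ be as in (M2). For $C\in\mathcal K$,
\[
\tr(JC)=a_m-\sum_{j<m}(a_{j+1}-a_j)\sum_{k\le j}v_k^TCv_k .
\]
By (M1), each inner sum is at most $p_1+\cdots+p_j$, with equality for $C=\sum p_kv_kv_k^T$. Since the $a_k$ are distinct, $v_k^T\Gamma v_k=p_k$ for all $k$. As $\tr(\Gamma^2)\le\sum p_k^2$, the off-diagonal entries in this basis vanish. Thus
\begin{equation}\label{gram}
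\Gamma=\sum_{k=1}^mp_kv_kv_k^T,\qquad \sum_{k=1}^mp_ka_k=\tr(J\Gamma)=0,
\end{equation}
where the last equality holds because $\Theta$ is scale invariant. After an isometry, $x_i=(\sqrt{p_k}\,v_k(i))_{k\le m}$. Then $\sum_jJ_{ij}x_j=Ax_i$ with $A=\diag(a_1,\dots,a_m)$.

\emph{Step 2: a conserved quantity.} Put $s_i=\theta_1+\cdots+\theta_{i-1}$, so that $s_1=0$ and $s_m=L$. If $u$ is continuous on $[0,L]$ and $u''+u=0$ between the points $s_i$, sine interpolation gives
\begin{equation}\label{interp}
\sum_jJ_{ij}r_ju(s_j)=\{u'(s_i-)-u'(s_i+)\}/r_i,
\end{equation}
where, in this formula, $u'(0-)$ and $u'(L+)$ are read as $0$. Let $Y$ be the unit speed geodesic polygon with $Y(s_i)=y_i$, and set $Y'(0-)=Y'(L+)=0$. Applying \eqref{interp} to $Y$ yields
\[
Y'(s_i+)-Y'(s_i-)=-r_i^2Ay_i,\qquad i=1,\dots,m.
\]

For real $z$, let $u$ be the continuous scalar function with $u(0)=1$, $u'(0-)=0$, $u''+u=0$ between the $s_i$, and
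\[
u'(s_i+)-u'(s_i-)=-zr_i^2u(s_i),\qquad i=1,\dots,m.
\]
The last of these equations defines $D(z)=u'(L+)$. Let $\Delta(z)=u(L)$. By induction along the polygon, $\Delta$ and $D$ are polynomials of degrees $m-1$ and $m$, and $\Delta(0)=\cos L$. For $z=a_k$, \eqref{interp} shows that $r_iu(s_i)$ is proportional to $v_k(i)$ and that $D(a_k)=0$. So $D$ is a nonzero multiple of $Q$, and
\begin{equation}\label{ends}
\Delta(a_k)=\frac{r_1v_k(m)}{r_mv_k(1)} .
\end{equation}

For $z\notin\{a_1,\dots,a_m\}$, set $W=uY'-u'Y$ and
\[
I=z\langle W,(z-A)^{-1}W\rangle-u^2-u'^2 .
\]
Between the points $s_i$, both $W$ and $u^2+u'^2$ are constant. At $s_i$, denote one-sided limits by subscripts $\pm$. Then $W_+-W_-=r_i^2u(z-A)y_i$, and $\langle W_\pm,y_i\rangle=-u'_\pm$ because $Y'_\pm\perp y_i$. The first term of $I$ therefore jumps by
\[
zr_i^2u\,\langle W_++W_-,y_i\rangle=-zr_i^2u\,(u'_++u'_-)=(u'_+)^2-(u'_-)^2 .
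\]
Hence $I$ is constant. At $0-$ it equals $-1$, and at $L+$ we have $W=-Dy_m$. Equating the two values and using $\|y_m\|=1$ gives the Pell-type identity
\begin{equation}\label{pell}
\Delta(z)^2-1=\frac{D(z)^2}{r_m^2}\sum_{k=1}^m\frac{p_ka_kv_k(m)^2}{z-a_k}.
\end{equation}

\emph{Step 3: identification of the polynomial.} Letting $z\to a_k$ in \eqref{pell} shows that $\Delta(a_k)^2=1$. By \eqref{ends} and (M2), it follows that $\Delta(a_k)=(-1)^{k-1}$ and $v_k(m)^2=c_1/|Q'(a_k)|$, with $c_1>0$ independent of $k$. Differentiating \eqref{pell} at $a_k$ now gives
\begin{equation}\label{der}
\Delta'(a_k)=(-1)^{m-1}c_2\,p_ka_kQ'(a_k),\qquad k=1,\dots,m,
\end{equation}
with $c_2>0$. By alternation, all $m-1$ zeros of $\Delta$ lie in $(a_1,a_m)$, so $\Delta'(a_m)\ne0$. Hence $p_m>0$, which means that $m=K$.

By \eqref{gram}, \eqref{der} and Lagrange interpolation, $P=(-1)^{K-1}\Delta/c_2$ and $h=1/c_2$ satisfy \eqref{sys}, except possibly for $\sum p_ka_k^2=1$. Replacing $(a_k,P(z),h)$ by $(ca_k,c^{K+1}P(z/c),c^{K+1}h)$ for a suitable $c>0$ enforces this condition and preserves the others. The unique solution of \eqref{sys} thus has $P(0)/P(a_k)=(-1)^{k-1}\cos L$, and its nodes have the signs of the eigenvalues of $J$. In particular, $|P(0)|\le h$.

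\emph{Step 4: the branch of the arccosine.} Consider the quadratic form $\int_0^L(u'^2-u^2)$ on the Sobolev space $H^1[0,L]$. In the cosine basis its eigenvalues are $(i\pi/L)^2-1$, $i\ge0$, so its negative index is $\lceil L/\pi\rceil$.

The space is the direct sum of the piecewise solutions of $u''+u=0$ and the functions that vanish at all $s_i$. Integration by parts shows that these summands are orthogonal for the form. On the second the form is positive, because $\theta_i<\pi$. On the first it equals $\sum_{i,j}J_{ij}r_ir_ju(s_i)u(s_j)$, by \eqref{interp}. The number $j$ of negative eigenvalues of $J$ is therefore $\lceil L/\pi\rceil$. Thus $L-(j-1)\pi$ lies in $(0,\pi]$ and has cosine $P(0)/P(a_j)$, which proves $L=\ell_*(p)$.

\emph{Step 5: symmetry.} Since $\sum_kv_k(1)^2=\sum_kv_k(m)^2=1$, equation \eqref{ends} gives $r_1=r_m$ and $v_k(m)=(-1)^{k-1}v_k(1)$. By the uniqueness in (M2), $J$ is invariant under reversal of the indices. Its eigenvalues are simple, so $v_k(K+1-i)=(-1)^{k-1}v_k(i)$.
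\end{proof}

\begin{proof}[Proof of Lemma 3]
By Lemma 1, $\ell_*$ is continuous on spectra of rank $K$. Indeed, when $a_{j+1}=0$, the right-hand side of \eqref{main} equals $j\pi$ with either index $j$ or $j+1$. Choose $\delta\in(0,1)$ so that $\tilde p=(1-\delta)p+\delta(1,0,\dots)$ satisfies $\ell_*(\tilde p)\ge\ell_*(p)-\varepsilon$. The first $K-1$ partial sums of $\tilde p$ strictly exceed those of $q$, and the others equal one.

Partition $\T$ into intervals $I_i$, choose $t_i\in I_i$, and normalize the vectors $\nu(I_i)^{1/2}x(t_i)$ by a common factor to obtain a chain. As the mesh tends to zero, its operator converges in trace norm to $\int x\otimes x\,d\nu$. Its spectrum is therefore eventually $\prec\tilde p$, and by Lemma 2 its length is then at least $\ell_*(\tilde p)$. Delete the zero vectors, and note that the angle between two vectors is at least the angle between their lines.
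\end{proof}

\begin{proof}[Proof of Lemma 4]
Take a reduced shortest chain $r_iy_i\in\mathbb R^K$ for $p^{[K]}$, in coordinates in which $\sum r_i^2y_iy_i^T=\Lambda=\diag(p_1,\dots,p_K)/F_K$. For $K=1$ it consists of one vector. Let $Y_\varepsilon$ be a smooth curve of unit vectors on $\T$ that equals $y_i$ on an interval $I_i$ of length $(1-\varepsilon)r_i^2$ and traverses the connecting geodesic arcs monotonically in between. Then $C_\varepsilon=\int Y_\varepsilon Y_\varepsilon^T\to\Lambda$ as $\varepsilon\to0$, so $M_\varepsilon=\Lambda^{1/2}C_\varepsilon^{-1/2}$ tends to the identity. The coordinates of $M_\varepsilon Y_\varepsilon$ are $(p_k/F_K)^{1/2}\phi_k$, $k\le K$, for orthonormal functions $\phi_k$ that are constant on each $I_i$.

The functions $\cos\{(4j-2)\pi t\}-\cos(4j\pi t)$, $j\ge1$, are orthonormal on $[0,1]$, have integral zero, and vanish with their first derivatives at both endpoints. Rescale them to unit norm on each $I_i$ and extend them by zero. List the resulting functions as $\phi_{K+1},\phi_{K+2},\dots$ in increasing order of $j/r_i^2$. The entire sequence $(\phi_k)$ is orthonormal. There are $\sum_i\lfloor kr_i^2\rfloor>k-K$ pairs $(i,j)$ with $j/r_i^2\le k$. For $k>K$ we thus have $\|\phi_k'\|_{L^2}\le4\pi k/(1-\varepsilon)$, and also $\sup|\phi_k|=O(1)$ and $\sup|\phi_k'|=O(k)$.

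With independent standard normal $\xi_k$, the series $X=\sum_k(p_k/F_K)^{1/2}\xi_k\phi_k$ therefore defines a process with spectrum $p$ and $\sigma\ge1/\|M_\varepsilon^{-1}\|$. Since $\var(Z)\le\var(X')$, the triangle and Cauchy--Schwarz inequalities give
\[
L(X)\le\|M_\varepsilon^{-1}\|\biggl\{\|M_\varepsilon\|\,\ell_*(p^{[K]})+\frac{4\pi}{1-\varepsilon}\biggl(\frac1{F_K}\sum_{k>K}k^2p_k\biggr)^{1/2}\biggr\}.
\]
Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The assertions about \eqref{sys} are in Lemmas 1 and 2. The angle between $X(s)$ and $X(t)$ is at most $\int_s^t\omega$, so Lemma 3 gives $\ell(p)\ge\ell_*(p)$. Lemma 4 gives the reverse inequality. This proves \eqref{main}.

For strictness, let $X$ have spectrum $p$ and total variance one. The line through $X(t)$ moves continuously in a space of dimension $K$ and is not constant. There are thus $K+1$ disjoint closed intervals of positive length on which it ranges over pairwise disjoint sets. Apply Carath\'eodory's theorem on each of these intervals and on each complementary interval. This expresses $\int X\otimes X\,dt$ as a finite positive combination of values $X(t_i)\otimes X(t_i)$. Ordered by time, the corresponding chain has spectrum $p$ and length at most $L(X)$. It contains at least $K+1$ different lines, so by Lemma 2 it is not shortest. Hence $L(X)>\ell(p)$.

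If the $p_k$ are equal, the Gram matrix in Lemma 2 is a multiple of the identity, which proves \eqref{flat}. For $K=2$ it has diagonal entries $1/2$ and off-diagonal entry $(p_1-p_2)/2$. Then $\ell(p)=\arccos(p_1-p_2)=2\arccos\sqrt{p_1}$.

For $K=3$, both angles have a common value $\theta$, and $\Gamma$ has eigenvalues $p_1,p_3$ on the span of $(1,0,1)$ and $(0,1,0)$. With $w=\Gamma_{22}$, this gives $2\Gamma_{11}=1-w$ and $2\Gamma_{12}^2=(p_1-w)(w-p_3)$. Conversely, each $w\in[p_3,p_1]$ yields a symmetric chain with spectrum $p$. Putting $\tau=w/(1-w)$, we find
\[
\cos^2\theta=\frac{(p_1-w)(w-p_3)}{w(1-w)}=p_1(1-p_3)+p_3(1-p_1)-(1-p_1)(1-p_3)\tau-\frac{p_1p_3}{\tau}.
\]
The maximum over $\tau>0$ is $\{\sqrt{p_1(1-p_3)}-\sqrt{p_3(1-p_1)}\}^2$. Being nonnegative, it is attained with $w\in[p_3,p_1]$. The cosine addition formula gives $\theta=\arccos\sqrt{p_1}+\arcsin\sqrt{p_3}$, and \eqref{three} follows.
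\end{proof}

\begin{proof}[Proof of Theorem 2]
If $R^2\ge\rho$ on $\T$, then $\sqrt\rho\,\omega\le\sqrt{1-\rho}\,|\beta|$ by \eqref{R2}. Integration gives $\rho\,\ell(p)^2\le(1-\rho)b^2$, which is the upper bound.

Conversely, choose $X_0=\sigma_0U_0$ with spectrum $p$, relative drift $\omega_0$ and total drift $L_0<\ell(p)+\varepsilon$. Define
\[
g(s)=\exp\biggl\{-\frac b{L_0+\varepsilon}\int_0^s(\omega_0+\varepsilon)\biggr\},\qquad t(s)=c\int_0^s\frac{\sigma_0^2}{g^2},\qquad X\{t(s)\}=g(s)U_0(s),
\]
with $c$ such that $t(1)=1$. The time change is a $C^1$ diffeomorphism, and $\int X\otimes X\,dt=c\int X_0\otimes X_0\,ds$. So $X$ is a process with spectrum $p$. It has $\beta<0$, $\int|\beta|=b$ and $\omega/|\beta|\le(L_0+\varepsilon)/b$. Hence $R^2\ge b^2/[b^2+\{\ell(p)+2\varepsilon\}^2]$ on $\T$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The case $K=1$ is trivial. For $K\ge2$, the inequality follows from Lemma 3 and the probability of opposite signs in Appendix A.1. For equality, take nonnegative continuous functions $b_1,\dots,b_K$ of unit $L^2$ norm, supported on consecutive disjoint intervals. Put $\phi_k=\sum_iv_k(i)b_i$, with $v_k$ from Lemma 2. The random function is then $\sum_ix_ib_i$, where the Gaussian variables $x_i$ form a reduced shortest chain. Its expected number of sign changes is $\sum\theta_i/\pi=\ell(p)/\pi$.
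\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{The lower bound in} (c). Let $X$ have spectrum $p$, total variance one and eigenfunctions $\phi_k$. We may assume $L=L(X)>0$, since otherwise the rank is one. For $p_k>0$, the functions $\psi_k=\phi_k/\sigma$ are continuously differentiable and orthonormal for the probability measure $d\nu=\sigma^2dt$, and $\omega^2=\sum p_k\psi_k'^2$. In particular, $\psi_k'=0$ wherever $\omega=0$. With $\mathcal E(\psi)=\int_{\{\omega>0\}}\psi'^2/\omega$, we have $\sum p_k\mathcal E(\psi_k)=L$.

Partition $\T$ into $n$ intervals $I$ with $\nu(I)+L^{-1}\int_I\omega=2/n$. Then $\nu(I)\int_I\omega\le L/n^2$. Let $\psi$ be a finite combination of the $\psi_k$ with $\nu$-mean zero on each $I$. A variance is at most one quarter of the squared range, so by the Cauchy--Schwarz inequality,
\[
\int\psi^2d\nu\le\sum_I\frac{\nu(I)}4\biggl(\int_I|\psi'|\biggr)^2\le\frac L{4n^2}\,\mathcal E(\psi).
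\]
By the max--min principle, for $n<j$ the $(n+1)$st smallest eigenvalue of $\mathcal E$ on the span of $\psi_1,\dots,\psi_j$ is at least $4n^2/L$. This is Krein's bound in the present setting. Taking the trace gives $\sum_{k\le j}\mathcal E(\psi_k)\ge4L^{-1}\sum_{k\le j}(k-1)^2$. Multiplying by $p_j-p_{j+1}\ge0$ and summing over $j$ yields $L^2\ge4\sum(k-1)^2p_k$.

\emph{Parts} (a) \emph{and} (b). If $p$ has finite rank, (a) follows from Lemma 3 and Theorem 1. Since $p\prec p^{[K+1]}\prec p^{[K]}$, the sequence $\ell(p^{[K]})$ is nondecreasing and bounded by $\ell(p)$. If $\sum k^2p_k<\infty$, Lemma 4 gives the error bound and hence convergence. Otherwise $\ell(p^{[K]})\to\infty$ by the lower bound just proved. This establishes (b). For general $q\prec p$, we have $q\prec p^{[K]}$, so $\ell(q)\ge\ell(p^{[K]})\to\ell(p)$.

\emph{The upper bound in} (c). Assume $\sum k^2p_k<\infty$ and consider
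\[
X(t)=\sqrt{p_1}\,\xi_1+\sum_{j\ge1}\sqrt{p_{2j}+p_{2j+1}}\,\{\xi_{2j}\cos(2\pi jt)+\xi_{2j+1}\sin(2\pi jt)\}.
\]
Its spectrum $q$ arises from $p$ by averaging the pairs $(p_{2j},p_{2j+1})$, so $q\prec p$. Moreover, $\sigma=1$ and $\omega^2=\sum_j(2\pi j)^2(p_{2j}+p_{2j+1})\le\pi^2\sum_{k\ge2}k^2p_k$. The bound follows from (a).

\emph{The constants.} For rank two, $\ell(p)=2\arcsin\sqrt{p_2}$. Letting $p_2\to0$ shows that $2$ cannot be increased.

For the constant $\pi$, take a reduced shortest chain for a spectrum of rank $K$. The matrix with rows $r_iy_i^T$ has singular values $\sqrt{p_k}$. Subtract the rank one matrix with rows $r_iy_1^T$ and delete the first row, which is now zero. The result is $D_1TD_2H$, where $D_1=\diag(r_2,\dots,r_K)$, $T$ is the lower triangular matrix of ones, $D_2=\diag(\sqrt{\theta_i})$ and $H$ has rows $(y_{i+1}-y_i)^T/\sqrt{\theta_i}$.

We use the factorization $T=S^2$ [cf.\ Bennett (1977)], where $S$ is the lower triangular Toeplitz matrix formed from the Taylor coefficients $c_j=\binom{2j}j4^{-j}$ of $(1-z)^{-1/2}$. By Stirling's formula, $\tau_K=\sum_{j<K}c_j^2\sim\pi^{-1}\log K$. The squared Frobenius norms of $D_1S$, $SD_2$ and $H$ are at most $\tau_K$, $\tau_K\ell(p)$ and $\ell(p)$, respectively. By (M3) and H\"older's inequality,
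\[
\sum_{k=2}^Kp_k^{1/3}\le\{\tau_K\,\ell(p)\}^{2/3}.
\]
For $p_k$ proportional to $k^{-3}$, $k\le K$, this implies
\[
\frac{\ell(p)}{(\sum_{k\ge2}k^2p_k)^{1/2}}\ge\frac1{\tau_K}\sum_{k=2}^K\frac1k\longrightarrow\pi\qquad\text{as }K\to\infty .
\]
Hence $\pi$ cannot be decreased.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Bennett, G. (1977). Schur multipliers. \emph{Duke Math. J.} \textbf{44} 603--639.
\item Bhatia, R. (1997). \emph{Matrix Analysis}. Springer, New York.
\item de Boor, C. and Golub, G. H. (1978). The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.} \textbf{21} 245--260.
\item Dragovi\'c, V. and Radnovi\'c, M. (2019). Periodic ellipsoidal billiard trajectories and extremal polynomials. \emph{Comm. Math. Phys.} \textbf{372} 183--211.
\item Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} \textbf{32} 1--37.
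\item Ehler, M. and Gr\"ochenig, K. (2023). $t$-design curves and mobile sampling on the sphere. arXiv:2306.13152.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} \textbf{34} 1493--1517.
\item King, E. J. and Mixon, D. G. (2026). Short spherical $t$-design curves. arXiv:2607.15386.
\item Krein, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. \emph{Amer. Math. Soc. Transl. (2)} \textbf{1} 163--187.
\item Liu, B. and M\"uller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. \emph{J. Amer. Statist. Assoc.} \textbf{104} 704--717.
\item Lubinsky, D. S., Pritsker, I. E. and Xie, X. (2016). Expected number of real zeros for random linear combinations of orthogonal polynomials. \emph{Proc. Amer. Math. Soc.} \textbf{144} 1631--1642.
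\item Moser, J. and Veselov, A. P. (1991). Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.} \textbf{139} 217--243.
\item M\"uller, H.-G. and Yao, F. (2010). Empirical dynamics for longitudinal data. \emph{Ann. Statist.} \textbf{38} 3458--3486.
\item Naderi, K. and Nicolussi, N. (2025). Optimal eigenvalues on a metric graph with densities. arXiv:2512.20508.
\item Rice, S. O. (1945). Mathematical analysis of random noise. \emph{Bell System Tech. J.} \textbf{24} 46--156.
\item Verzelen, N., Tao, W. and M\"uller, H.-G. (2012). Inferring stochastic dynamics from functional data. \emph{Biometrika} \textbf{99} 533--550.
\item Veselov, A. P. (1990). Confocal surfaces and integrable billiards on the sphere and in the Lobachevsky space. \emph{J. Geom. Phys.} \textbf{7} 81--107.
\item Zhou, Y. and M\"uller, H.-G. (2023). Dynamic modeling of sparse longitudinal data and functional snippets with stochastic differential equations. arXiv:2306.10221.
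\end{list}

\end{document}
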